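# Generic Linear Convergence and Smoothed Complexity of the Proximal Quasi-Newton Method over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal quasi-Newton method ManPQN of Wang and Yang for composite optimization over the Stiefel manifold. They proved an $O(\epsilon^{-2})$ complexity bound, and local linear convergence under a lower bound on the Hessian of the smooth term. We remove the Hessian condition for almost every problem, without changing the algorithm. Let the smooth term have a Lipschitz gradient, and let the nonsmooth term be any convex Lipschitz function. For almost every linear perturbation, ManPQN converges linearly from every initial point. For a random perturbation, with high probability, all runs find an $\epsilon$-stationary point in $O(\log(1/\epsilon))$ iterations, and the local condition number at the global minimizer is polynomial. The constant in the complexity bound is exponential in the dimension, which we show is unavoidable. Applications include sparse PCA, compressed modes and feature selection.

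## 1 Introduction

This paper concerns the problem
$$\min_X\ F(X):=f(X)+h(X)\quad\text{s.t.}\quad X\in\mathcal M:=\{X\in\mathbb R^{n\times r}:X^TX=I_r\},\tag{1.1}$$
where $n\ge2$, $f$ is smooth and $h$ is convex. Taking $f(X)=\operatorname{tr}(X^THX)$ and $h=\mu\|\cdot\|_1$ gives sparse PCA and the compressed modes (CM) problem. The same $f$ with $h=\mu\|\cdot\|_{2,1}$ gives unsupervised feature selection (UFS).

Chen et al. [2] proposed the proximal gradient method ManPG for (1.1). Wang and Yang [1] added a quasi-Newton metric and a nonmonotone line search. Their method, ManPQN, finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations [1, Corollary 4.1]. It converges linearly [1, Theorem 4.3] if $f\in C^2$ and some accumulation point satisfies
$$\lambda_{\min}\big(\operatorname{Hess}(f\circ\mathbf R_{X^*})(0)\big)>5L_hM_2.\tag{1.2}$$
Here $L_h$ is the Lipschitz constant of $h$ and $M_2$ is a constant of the retraction $\mathbf R$. For the three problems above, (1.2) never holds when $r\ge2$ (Remark 1).

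Other analyses obtain rates by assuming a Kurdyka–Łojasiewicz (KL) exponent. See Huang and Wei [3] and Zhang [4] for Riemannian proximal methods, and Qian et al. [5] for nonmonotone methods. Newton-type methods converge superlinearly under second-order and regularity conditions [6, 7]. In particular, Chen and Huang [7] obtain transversality by perturbing the constraint, but still assume second-order sufficiency.

For semialgebraic functions, Drusvyatskiy, Ioffe and Lewis [8] proved that stationary points are nondegenerate under generic linear perturbations. Beyond that class, strict complementarity [9] and quadratic growth [10] are known to be generic at minimizers of convex problems. These results do not estimate iteration counts.

Our main results use only the Lipschitz assumptions under which [1] proves its $O(\epsilon^{-2})$ bound. They require neither second derivatives, semialgebraicity nor a constraint qualification. For the objective $F(X)-\langle C,X\rangle$ we prove the following.

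1. For almost every $C$, every run of ManPQN converges R-linearly (Theorem 4.3).
2. If $C$ is uniformly distributed in a ball, then with high probability a single bound $O(\log(1/\epsilon))$ holds for all accuracies, initial points and admissible metrics (Theorem 4.1). This is a smoothed complexity bound in the spirit of [11].
3. At the global minimizer, the convergence factor $\tau$ has $1/(1-\tau)$ polynomially bounded with high probability (Theorem 4.4). Over all runs, an exponential dependence on the dimension cannot be avoided (Proposition 4.2).

To our knowledge these results are new, except that for semialgebraic data the first could also be derived from [8] and a KL argument. For the unperturbed problem, Theorem 4.2 and Proposition 4.1 contain [1, Theorem 4.3]. We also show that the perturbation can be placed in the weights of the $\ell_1$ norm or, in several cases, in the matrix $H$.

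Section 2 fixes notation. Section 3 recalls ManPQN and derives its basic estimates. Section 4 proves the main results, and Section 5 applies them to the model problems.

## 2 Notations and Preliminaries

We use the Frobenius inner product and norm. The following assumption holds throughout.

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz on the convex hull of $\mathcal M$. The function $h$ is convex and $L_h$-Lipschitz on $\mathbb R^{n\times r}$.

Put $\varrho=\max_{\mathcal M}\|\nabla f\|$ and fix a positive $\ell\ge L+\varrho+L_h$. As in [1], the retraction satisfies
$$\|\mathbf R_X(\xi)-X\|\le M_1\|\xi\|,\qquad\|\mathbf R_X(\xi)-X-\xi\|\le M_2\|\xi\|^2.$$
For the polar retraction, $M_1=1$ and $M_2=1/2$.

The projection onto $\mathrm T_X\mathcal M$ is $P_XW=W-X\operatorname{sym}(X^TW)$. For $X,Y\in\mathcal M$ we have $(I-P_X)(Y-X)=-\frac12X(Y-X)^T(Y-X)$, and
$$\|(I-P_X)(Y-X)\|\le\tfrac12\|Y-X\|^2,\qquad\|(P_X-P_Y)W\|\le2\|X-Y\|\|W\|.\tag{2.1}$$

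For $\|Z\|\le L_h$, let $f_Z=f+\langle Z,\cdot\rangle$ and $G_Z(X)=P_X\nabla f_Z(X)$. By (2.1), $G_Z$ is $2\ell$-Lipschitz on $\mathcal M$, and
$$f_Z(Y)\ge f_Z(X)+\langle G_Z(X),Y-X\rangle-\tfrac\ell2\|Y-X\|^2.\tag{2.2}$$
Consequently, for $Z\in\partial h(X)$,
$$F(Y)\ge F(X)+\langle G_Z(X),Y-X\rangle-\tfrac\ell2\|Y-X\|^2.\tag{2.3}$$

**Definition 2.1.** The residual at $X\in\mathcal M$ is $\operatorname{res}(X)=\min\{\|G_Z(X)\|:Z\in\partial h(X)\}$. The point $X$ is stationary if $\operatorname{res}(X)=0$.

The residual is lower semicontinuous, and local minimizers are stationary [1, Section 2].

**Definition 2.2.** The KL inequality (with exponent $1/2$) holds at $X^*$ with constant $\zeta$ if
$$F(X)-F(X^*)\le\zeta\operatorname{res}(X)^2\quad\text{for all }X\in\mathcal M\text{ near }X^*.\tag{2.4}$$

By (2.3), a local bound $\|X-X^*\|\le\lambda\operatorname{res}(X)$ implies (2.4).

We use four classical facts [12, 13]. Here $|\cdot|$ is Lebesgue measure and $\mathbb B(C,t)$ is a closed ball.

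**(T1)** (Kirszbraun.) A 1-Lipschitz map from a subset of $\mathbb R^q$ to $\mathbb R^q$ has a 1-Lipschitz extension to $\mathbb R^q$.

**(T2)** (Rademacher's theorem and the area formula.) If $\Psi:\mathbb R^q\to\mathbb R^q$ is Lipschitz, then almost every $C$ is a *regular value*: $\Psi$ has an invertible derivative at every point of $\Psi^{-1}(C)$.

**(T3)** (Hardy–Littlewood.) For a finite Borel measure $\nu$, let $\nu^*(C)=\sup_{t>0}\nu(\mathbb B(C,t))/|\mathbb B(C,t)|$. Then $|\{\nu^*>a\}|\le3^q\nu(\mathbb R^q)/a$.

**(T4)** (Alexandrov–Mignot.) A convex $g:\mathbb R^q\to\mathbb R$ has a second-order Taylor expansion at almost every $C$. At these points, every element of $\partial g(C+E)$ equals $\nabla g(C)+\nabla^2g(C)E+o(\|E\|)$.

## 3 Proximal Quasi-Newton Method

### 3.1 The ManPQN Algorithm

Write $F_k=F(X_k)$ and $\bar F_k=\max\{F_j:\max(0,k-m)\le j\le k\}$.

**Algorithm 1 (ManPQN [1]).** Choose $X_0\in\mathcal M$, $\gamma,\sigma\in(0,1)$ and an integer $m\ge0$. For $k=0,1,\dots$:

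1. Choose a symmetric operator $\mathcal B_k$ on $\mathrm T_{X_k}\mathcal M$ with $\kappa_1I\preceq\mathcal B_k\preceq\kappa_2I$.
2. Compute $V_k=\arg\min_{V\in\mathrm T_{X_k}\mathcal M}\ \langle\nabla f(X_k),V\rangle+\frac12\|V\|_{\mathcal B_k}^2+h(X_k+V)$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with $F(\mathbf R_{X_k}(\alpha V_k))\le\bar F_k-\frac12\sigma\alpha\|V_k\|^2_{\mathcal B_k}$.
4. Set $X_{k+1}=\mathbf R_{X_k}(\alpha_kV_k)$.

Here $0<\kappa_1\le\kappa_2$ are fixed. A *run* is any sequence generated in this way. Following [1], $X_k$ is $\epsilon$-stationary if $\|V_k\|\le\epsilon$.

### 3.2 Basic Estimates

Below, $K\ge2$ denotes constants depending only on $\ell,\kappa_1,\kappa_2,M_1,M_2,\gamma,\sigma$. Put
$$\Phi_k=f(X_k)+\langle\nabla f(X_k),V_k\rangle+h(X_k+V_k),\qquad c_2=\ell(M_2+M_1^2/2).$$
Part (1) of the next lemma is essentially in [1]. Part (2) adapts an idea of Drusvyatskiy and Lewis [14].

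**Lemma 3.1.** *For every $k$ the following hold.*

1. *$\alpha_k\ge\gamma\min\{1,\kappa_1/(2c_2)\}$, $\ \Phi_k\le F_k$, and $F_{k+1}\le(1-\alpha_k)F_k+\alpha_k\Phi_k+c_2\|V_k\|^2$.*
2. *There is $\hat X_k\in\mathcal M$ with $\|\hat X_k-X_k\|+\operatorname{res}(\hat X_k)\le K\|V_k\|$ and $|F(\hat X_k)-\Phi_k|\le K\|V_k\|^2$.*
3. *$\|V_{k+1}\|\le K\|V_k\|$.*

*Proof.* Let $v=\|V_k\|$. Optimality of $V_k$ gives $Z_k\in\partial h(X_k+V_k)$ with $G_{Z_k}(X_k)=-\mathcal B_kV_k$. The subgradient inequality and (2.2) yield
$$F(X)\ge\Phi_k+\|V_k\|_{\mathcal B_k}^2-\kappa_2v\|X-X_k\|-\tfrac\ell2\|X-X_k\|^2,\qquad X\in\mathcal M.\tag{3.1}$$
The retraction bounds and the convexity of $h$ yield
$$F(\mathbf R_{X_k}(\alpha V_k))\le(1-\alpha)F_k+\alpha\Phi_k+c_2\alpha^2v^2,\qquad0\le\alpha\le1.\tag{3.2}$$

(1) Taking $X=X_k$ in (3.1) gives $\Phi_k\le F_k-\|V_k\|_{\mathcal B_k}^2$. By (3.2), the line search accepts every $\alpha\le\min\{1,\kappa_1/(2c_2)\}$. The last assertion is also immediate from (3.2).

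(2) Let $\hat X_k$ minimize $F+\ell\|\cdot-X_k\|^2$ over $\mathcal M$, and put $e=\|\hat X_k-X_k\|$. Stationarity gives $\operatorname{res}(\hat X_k)\le2\ell e$. By (3.1) and comparison with $\mathbf R_{X_k}(V_k)$,
$$-\kappa_2ve+\tfrac\ell2e^2\le F(\hat X_k)+\ell e^2-\Phi_k\le(c_2+\ell M_1^2)v^2.$$
Hence $e\le Kv$, and the remaining bounds follow.

(3) Let $Z\in\partial h(\hat X_k)$ attain $\operatorname{res}(\hat X_k)$. Put $e'=\|X_{k+1}-\hat X_k\|$, $g=\|G_Z(X_{k+1})\|$ and $v'=\|V_{k+1}\|$. By part (2), $e'+g\le Kv$. Monotonicity of $\partial h$ and (2.1) give
$$0\le\langle Z_{k+1}-Z,\ V_{k+1}+X_{k+1}-\hat X_k\rangle\le-\kappa_1v'^2+gv'+(\kappa_2v'+g)e'+L_he'^2.$$
This quadratic inequality implies $v'\le Kv$. ∎

The sequence $\bar F_k$ is nonincreasing. The next lemma shows that it can decrease slowly only near the value of an almost stationary point.

**Lemma 3.2.** *Let $\Delta_k=\bar F_k-\bar F_{k+m+1}$. For each $k$ there is $j\in[k,k+m]$ with*
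$$\max\big\{\|V_j\|^2,\ \operatorname{res}(\hat X_j)^2,\ |F(\hat X_j)-\bar F_k|\big\}\le K\Delta_k.\tag{3.3}$$
*Moreover, $\|V_{k+m}\|\le K^{m+1}\sqrt{\Delta_k}\to0$. Every accumulation point $X^*$ is stationary, and $\bar F_k\downarrow F(X^*)$.*

*Proof.* Choose $j\in[k,k+m]$ with $F_{j+1}=\bar F_{k+m+1}$. The line search gives
$$\Delta_k\ge\bar F_j-F_{j+1}\ge\tfrac12\sigma\alpha_j\kappa_1\|V_j\|^2.$$
Since $\Phi_j\le F_j\le\bar F_k$, Lemma 3.1(1) gives
$$0\le\alpha_j(\bar F_k-\Phi_j)\le\Delta_k+c_2\|V_j\|^2.$$
Now (3.3) follows from Lemma 3.1(1),(2), and the bound on $V_{k+m}$ follows from Lemma 3.1(3).

Since $F$ is bounded below, $\Delta_k\to0$. Thus $V_k\to0$, and $\bar F_k-F_k\to0$ by uniform continuity of $F$. Stationarity follows from Lemma 3.1(2) and the lower semicontinuity of the residual. ∎

## 4 Convergence Analysis of ManPQN Algorithm

We apply Algorithm 1 to
$$F_C(X)=F(X)-\langle C,\pi(X)\rangle$$
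in either of two settings.

* **(P1)** $F$ is arbitrary, $\pi(X)=X$, $C\in\mathbb R^{n\times r}$ and $q=nr$.
* **(P2)** $F(XQ)=F(X)$ for all orthogonal $Q$, $\pi(X)=XX^T$, $C$ is symmetric and $q=n(n+1)/2$.

We identify the space of matrices $C$ isometrically with $\mathbb R^q$. Fix a radius $\omega>0$ and take $\ell=L+\varrho+L_h+8\omega$. This $\ell$ is admissible for every $F_C$ with $\|C\|\le2\omega$. Write $\operatorname{res}_C$ for the residual of $F_C$, and put $d(X,Y)=\|\pi(X)-\pi(Y)\|$. In both settings $\|\pi(X)\|=\sqrt r$.

### 4.1 Global Convergence and Iteration Complexity

We first parametrize the stationary points of all the perturbed problems at once. The device is Minty's parametrization; see [15] for prox-regular functions and [9] for its use in a genericity proof.

**Lemma 4.1.**

1. *For $\|C\|\le2\omega$ and $X,Y\in\mathcal M$,*
$$F_C(Y)\ge F_C(X)-\operatorname{res}_C(X)\,d(X,Y)-\tfrac\ell2d(X,Y)^2.\tag{4.1}$$
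2. *Each $X\in\mathcal M$ is stationary for some $F_{C'}$ with $\|C'-C\|\le\operatorname{res}_C(X)$.*
3. *Let $\Gamma=\{(X,C):\|C\|\le2\omega,\ \operatorname{res}_C(X)=0\}$ and $U(X,C)=C+2\ell\pi(X)$. There is a 1-Lipschitz map $\Psi:\mathbb R^q\to\mathbb R^q$ such that, on $\Gamma$,*
$$\Psi(U(X,C))=C,\qquad\|U(X,C)-U(X',C')\|\ge\ell\,d(X,X').\tag{4.2}$$

*Proof.* (1) In (P1), use (2.3). In (P2), apply (2.3) to $YQ$ and use
$$\min_{Q^TQ=I}\|YQ-X\|^2=2\sum_i(1-\cos\theta_i)\le2\sum_i\sin^2\theta_i=\|YY^T-XX^T\|^2,\tag{4.3}$$
where the $\theta_i$ are the principal angles between the column spaces.

(2) Let $\xi$ be the tangent vector attaining $\operatorname{res}_C(X)$. In (P1), take $C'=C+\xi$. In (P2), apply (2.3) along $Xe^{t\Omega}$ with $\Omega$ skew-symmetric. This gives $\langle\xi,X\Omega\rangle=0$, so $X^T\xi=0$. Take $C'=C+\frac12(\xi X^T+X\xi^T)$.

(3) For two pairs in $\Gamma$, put $a=C-C'$ and $b=\pi(X)-\pi(X')$. Adding the two inequalities (4.1) gives $\langle a,b\rangle\ge-\ell\|b\|^2$. Therefore
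$$\|a+2\ell b\|^2\ge\|a\|^2,\qquad\langle a+2\ell b,b\rangle\ge\ell\|b\|^2.$$
The second inequality gives the bound in (4.2). The first shows that $U(X,C)\mapsto C$ is well defined and 1-Lipschitz. Extend this map by (T1). ∎

Next we bound the set of almost stationary values
$$\mathcal V_C(\delta)=\{F_C(X):\operatorname{res}_C(X)\le\delta\}.$$
Yomdin [16] bounded such sets using higher derivatives. Here the maximal inequality takes the place of smoothness and controls all scales simultaneously.

**Lemma 4.2.** *Let $C$ be uniform in $\mathbb B(0,\omega)$, let $\beta\in(0,1)$, and put*
$$A=\beta^{-1}(18\ell\sqrt r/\omega)^q.$$
*With probability at least $1-\beta$, for every $\delta\in(0,\omega]$ the set $\mathcal V_C(\delta)$ is covered by at most $A$ intervals of length $8\delta^2/\ell$.*

*Proof.* Define $\nu(S)=|\Psi^{-1}(S)\cap\mathbb B(0,3\ell\sqrt r)|$. By (T3),
$$\Pr\{\nu^*(C)>2^{-q}A\}\le\frac{6^q(3\ell\sqrt r)^q}{A\,\omega^q}=\beta.$$

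Fix $C$ outside this event and $\delta\le\omega$. Among the points with $\operatorname{res}_C\le\delta$, choose a maximal family $Y_1,\dots,Y_N$ with pairwise $d$-distances greater than $2\delta/\ell$. By Lemma 4.1(2), there are $C_i\in\mathbb B(C,\delta)$ with $(Y_i,C_i)\in\Gamma$.

By (4.2), the balls $\mathbb B(U(Y_i,C_i),\delta)$ are disjoint. They lie in $\mathbb B(0,3\ell\sqrt r)$, and $\Psi$ maps them into $\mathbb B(C,2\delta)$. Thus $2^{-q}N\le\nu^*(C)$, and so $N\le A$.

By maximality, every $X$ with $\operatorname{res}_C(X)\le\delta$ has $d(X,Y_i)\le2\delta/\ell$ for some $i$. Applying (4.1) in both directions gives $|F_C(X)-F_C(Y_i)|\le4\delta^2/\ell$. ∎

We can now prove the complexity bound.

**Theorem 4.1.** *Let $C$ be uniform in $\mathbb B(0,\omega)$ and let $\beta\in(0,1)$. With probability at least $1-\beta$, the following holds for all $\epsilon\in(0,\omega]$ and all runs of Algorithm 1 on $F_C$. An $\epsilon$-stationary point is found within*
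$$\frac{K(m+1)}\beta\Big(\frac{18\ell\sqrt r}\omega\Big)^q\log_2\frac{2\omega}\epsilon\tag{4.4}$$
*iterations. The initial point and the metrics may depend on $C$.*

*Proof.* Let $C$ satisfy the conclusion of Lemma 4.2. Suppose that $\|V_k\|>\epsilon$ for all $k<(m+1)T$. Put $t_i=\bar F_{(m+1)i}$ and $D_i=K(t_i-t_{i+1})$, with $K$ as in (3.3). Then $D_i>\epsilon^2$ for $i<T$.

Fix $\delta=2^{-p}\omega$ with $p\ge0$ an integer, and consider the indices with $\delta^2/4<D_i\le\delta^2$. By (3.3), each corresponding $t_i$ lies within $\delta^2$ of $\mathcal V_C(\delta)$. These numbers therefore lie in at most $A$ intervals of length $(2+8/\ell)\delta^2$. They are also more than $\delta^2/(4K)$ apart. Their number is thus at most
$$A\big(1+4K(2+8/\ell)\big).$$
Only scales $\delta>\epsilon$ occur, and there are at most $\log_2(2\omega/\epsilon)$ of them.

By (2.3), $F_C$ varies by at most $4\ell r$ on $\mathcal M$. Hence at most $4K\ell r/\omega^2\le KA/\ell$ indices have $D_i>\omega^2$. Adding these counts bounds $T$ and proves (4.4). ∎

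### 4.2 Linear Convergence

We begin with a deterministic result of the kind proved for other methods in [3, 4, 5]. We need its explicit rate.

**Theorem 4.2.** *Suppose that (2.4) holds at an accumulation point $X^*$ of a run. Then $X_k\to X^*$, and*
$$|F(X_k)-F(X^*)|+\|X_k-X^*\|^2=O(\tau^k),\qquad\tau=\Big(1-\frac1{K(1+\zeta)}\Big)^{1/(m+1)}.\tag{4.5}$$

*Proof.* Let (2.4) hold within distance $2\varepsilon$ of $X^*$, and put $e_k=\bar F_k-F(X^*)\downarrow0$. Since $V_k\to0$, for large $k$ we have $\|\hat X_j-X_k\|\le\varepsilon$ for all $j\in[k,k+m]$. If also $\|X_k-X^*\|\le\varepsilon$, then (3.3) and (2.4) give $e_k\le K(1+\zeta)\Delta_k$. That is,
$$e_{k+m+1}\le\tau^{m+1}e_k.\tag{4.6}$$

Suppose that $k_0$ is large and that $X_{k_0},\dots,X_k$ lie within $\varepsilon$ of $X^*$. Then $e_i\le\tau^{i-k_0-m}e_{k_0}$ for $k_0\le i\le k$. By Lemma 3.2,
$$\sum_{i=k_0}^k\|X_{i+1}-X_i\|\le M_1K^{m+1}\sum_{i=k_0}^k\sqrt{e_{i-m}}\le c\sqrt{e_{k_0-m}},\tag{4.7}$$
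where $c$ is independent of $k_0$ and $k$.

Choose $k_0$ with $\|X_{k_0}-X^*\|+c\sqrt{e_{k_0-m}}\le\varepsilon$. By induction, all later iterates stay within $\varepsilon$ of $X^*$. Hence $e_k=O(\tau^k)$, and (4.7) gives $\|X_k-X^*\|\le c\sqrt{e_{k-m}}$ for $k\ge k_0$. Finally, (2.3) gives
$$-\tfrac\ell2\|X_k-X^*\|^2\le F_k-F(X^*)\le e_k.\qquad∎$$

Part (1) below shows that Theorem 4.2 contains [1, Theorem 4.3]. For semialgebraic $f$, part (2) also follows from [17].

**Proposition 4.1.** *Let $f\in C^2$ and let $X^*$ be stationary. Then (2.4) holds at $X^*$ in each of the following cases.*

1. *Condition (1.2) holds with $2$ in place of $5$.*
2. *$h=\mu\|\cdot\|_1$, and $F(X)\ge F(X^*)+c\|X-X^*\|^2$ near $X^*$ for some $c>0$.*

*Proof.* It suffices to prove a local bound $\|X-X^*\|\le\lambda\operatorname{res}(X)$. If there is none, there are points $Y_i=X^*+x_i\in\mathcal M$ and $Z_i\in\partial h(Y_i)$ with $0\ne x_i\to0$ and $G_{Z_i}(Y_i)=o(\|x_i\|)$. Passing to a subsequence, $Z_i\to Z\in\partial h(X^*)$ and $G_Z(X^*)=0$.

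Let $\mathcal H$ be the Riemannian Hessian of $f_Z$ at $X^*$, and put $b_i=\langle\mathcal HP_{X^*}x_i,P_{X^*}x_i\rangle$. Taylor's formula and (2.1) give
$$o(\|x_i\|^2)=\langle G_{Z_i}(Y_i),x_i\rangle=b_i+\langle Z_i-Z,x_i\rangle+o(\|x_i\|^2).$$
By monotonicity of $\partial h$, we obtain $b_i\le o(\|x_i\|^2)$.

In case (1), $\mathcal H=\operatorname{Hess}(f_Z\circ\mathbf R_{X^*})(0)$ because $X^*$ is critical for $f_Z$. This differs from $\operatorname{Hess}(f\circ\mathbf R_{X^*})(0)$ by at most $2L_hM_2$ in operator norm. So $\mathcal H\succ0$, a contradiction.

In case (2), we may assume that all $Y_i$ have the same sign pattern. Then $Z\in\partial h(Y_i)$, and
$$F(Y_i)-F(X^*)=f_Z(Y_i)-f_Z(X^*)=\tfrac12b_i+o(\|x_i\|^2).$$
This contradicts quadratic growth. ∎

The next theorem shows that almost every problem needs no condition at the limit point.

**Theorem 4.3.** *In (P1) and (P2), the following hold for almost every $C\in\mathbb R^q$.*

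1. *The map $\pi$ takes finitely many values on the stationary points of $F_C$.*
2. *The KL inequality holds at every stationary point of $F_C$.*
3. *Every run of Algorithm 1 on $F_C$ converges R-linearly to a stationary point.*

*Proof.* Since $\omega$ is arbitrary, (T2) allows us to assume that $C\in\mathbb B(0,\omega)$ is a regular value of $\Psi$. Let $X^*$ be stationary for $F_C$, and put $U^*=U(X^*,C)$. The derivative of $\Psi$ at $U^*$ is invertible. Hence there is $c>0$ with
$$\|\Psi(U)-C\|\ge c\|U-U^*\|\quad\text{for }U\text{ near }U^*.$$

Suppose that $d(X,X^*)$ and $\operatorname{res}_C(X)$ are small. Take $C'$ from Lemma 4.1(2). Then $U(X,C')$ is near $U^*$, and (4.2) gives
$$\operatorname{res}_C(X)\ge\|C'-C\|\ge c\|U(X,C')-U^*\|\ge c\ell\,d(X,X^*).$$
After shrinking the neighborhood of $X^*$, the resulting bound also holds at points whose residual is not small.

Thus the image under $\pi$ of the compact stationary set is discrete, which proves (1). The same bound and (4.1) prove (2). Part (3) follows from compactness of $\mathcal M$, Lemma 3.2 and Theorem 4.2. ∎

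We now estimate the rate at minimizers. The choice $\mathcal K=\mathcal M$ below gives the global minimizer.

**Theorem 4.4.** *Fix a nonempty compact set $\mathcal K\subseteq\mathcal M$, invariant under $X\mapsto XQ$ in (P2). Let $C$ be uniform in $\mathbb B(0,\omega)$. With probability at least $1-\beta$, the following holds. If a run on $F_C$ accumulates at an interior point of $\mathcal K$ that minimizes $F_C$ over $\mathcal K$, then it satisfies (4.5) with*
$$\frac1{1-\tau}\le K(m+1)\Big(1+\frac{q\sqrt r}{\beta\omega}\Big).$$

*Proof.* The function
$$g(C)=\max_{X\in\mathcal K}\{\langle C,\pi(X)\rangle-F(X)\}\tag{4.8}$$
is convex and $\sqrt r$-Lipschitz, and so are its mollifications. By the divergence theorem, their Laplacians have mean at most $q\sqrt r/\omega$ over $\mathbb B(0,\omega)$. By (T4) and Fatou's lemma, the same bound holds for $\operatorname{tr}\nabla^2g$. Hence, with probability at least $1-\beta$, the point $C$ is a regular value of $\Psi$, satisfies (T4), and has
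$$\|\nabla^2g(C)\|_2\le\zeta:=q\sqrt r/(\beta\omega).$$

Let $X^*$ be an interior minimizer, so that $\pi(X^*)=\nabla g(C)$. We prove (2.4) with this $\zeta$. By continuity of $F_C$, it suffices to consider points $X$ near $X^*$ with small residual. Choose $E$ with $\|E\|\le\operatorname{res}_C(X)$ such that $X$ is stationary for $F_{C+E}$.

Let $Y$ minimize $F_{C+E}$ over $\mathcal K$. Since $\pi(Y)\in\partial g(C+E)$, we have
$$\pi(Y)=\nabla g(C)+\nabla^2g(C)E+o(\|E\|).$$
In particular, $Y$ is interior to $\mathcal K$ and hence stationary for $F_{C+E}$.

Both $U(X,C+E)$ and $U(Y,C+E)$ are near $U^*=U(X^*,C)$, and $\Psi$ maps both to $C+E$. Both therefore equal $U^*+\mathrm D\Psi(U^*)^{-1}E+o(\|E\|)$. It follows that $d(X,Y)=o(\|E\|)$. By (4.1), $F_{C+E}(X)=-g(C+E)+o(\|E\|^2)$. Consequently,
$$F_C(X)-F_C(X^*)=g(C)-g(C+E)+\langle E,\pi(X)\rangle+o(\|E\|^2)=\tfrac12\langle E,\nabla^2g(C)E\rangle+o(\|E\|^2).$$
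For small $E$, this is at most $\zeta\operatorname{res}_C(X)^2$. Theorem 4.2 completes the proof. ∎

The polynomial bound cannot be extended to all runs.

**Proposition 4.2.** *Let $p\ge3$, $n=2p+2$ and $r=1$. There are a quadratic $f$ and a norm $h$, with $L$ and $L_h$ polynomial in $n$, having the following property in (P1) with $\omega=1$. For every $\|C\|\le1$, some run with $\mathcal B_k=2\ell I$ and the polar retraction satisfies $\|V_k\|\ge c(1-2^{-p})^k$ for all $k$, where $c>0$.*

Thus the coefficient of $\log(1/\epsilon)$ in (4.4) must be at least of order $2^{n/2}$.

*Proof.* Write $x=(z,y)\in\mathbb R^{2p}\times\mathbb R^2$, and define
$$f(x)=\langle Dz,y\rangle,\qquad Dz=2\sqrt p\sum_{i=1}^p2^{1-i}(z_i,z_{p+i}),\qquad h(x)=50p\max\{\sqrt{2p}\|z\|_\infty,\|y\|\}.$$
For $s\in\{\pm1\}^{2p}$, put $z_s=s/(2\sqrt p)$. The points $Dz_s$ form a grid in $(-2,2)^2$ with spacing $\delta=2^{2-p}$. Choose $s$ so that $g=Dz_s-C_y$ satisfies $\delta\le\|g\|\le3\delta$.

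We claim that the circle $\{(z_s,y):\|y\|=2^{-1/2}\}$ is invariant under the iteration. Put $b=2\ell$. By the proof of Lemma 3.1(1), unit steps are accepted.

Let $x$ lie on the circle, let $V$ be the step, and put $W=x+V$. Let $a=\nabla f(x)-C$, so that $\|a\|\le4\sqrt p$. We have
$$h(W)\ge50p\|W\|/\sqrt2\ge h(x).$$
Comparison with $V=0$ therefore gives $b\|V\|\le2\|a\|$. In particular, $\|V\|\le0.1$.

The optimality condition is $a+bV+Z=\lambda x$ with $Z\in\partial h(W)$. Taking the inner product with $W$ gives
$$\lambda\ge50p/\sqrt2-8\sqrt p\ge27p.$$
Also $\|Z-\lambda x\|\le12\sqrt p$. Hence every $z$-coordinate of $Z$ is nonzero with sign $s_i$, and $Z_y\ne0$. All terms in the maximum defining $h$ are therefore active at $W$. Thus $W/\|W\|=(z_s,y')$ lies on the circle, and $Z_y$ is parallel to $y'$.

Let $\theta$ and $\theta'$ be the angles from $-g$ to $y$ and $y'$. The component of the optimality condition orthogonal to $y'$ in the $y$-plane is
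$$(\lambda+b)\sin(\theta-\theta')=\sqrt2\|g\|\sin\theta'.$$
If $0<\theta\le\pi/2$, then $0<\theta'<\theta$, since the step is small. Moreover,
$$\theta-\theta'\le7\delta\theta/b\le2^{-p}\theta,\qquad\|V\|\ge\|y'-y\|\ge\frac{\delta\sin\theta'}{\lambda+b}.$$
The multiplier $\lambda$ is bounded along the run. Starting at $\theta=\pi/2$ proves the assertion. ∎

## 5 Applications to the Model Problems

**Remark 1.** Suppose that $r\ge2$ and $f(XQ)=f(X)$ for all orthogonal $Q$. Let $X^*$ be stationary, so that $\|\operatorname{grad}f(X^*)\|\le L_h$. Take $\xi=X^*\Omega\ne0$ with $\Omega$ skew-symmetric. The function $f$ is constant on the geodesic $X^*e^{t\Omega}$. Therefore
$$f(\mathbf R_{X^*}(t\xi))-f(X^*)=\langle\operatorname{grad}f(X^*),\mathbf R_{X^*}(t\xi)-X^*-t\xi\rangle+o(t^2)\le L_hM_2t^2\|\xi\|^2+o(t^2).$$
So (1.2) fails at every stationary point of the sparse PCA, CM and UFS problems.

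### 5.1 Weighted $\ell_1$ Regularization

Let $h_w(X)=\sum_{i,j}w_{ij}|X_{ij}|$. The next result holds for every $r$ and every data set. It covers sparse PCA, CM and the joint diagonalization problem of [1].

**Corollary 5.1.** *For every $f$ satisfying Assumption 2.1 and almost every positive weight matrix $w$, every run on $f+h_w$ converges R-linearly. If $w_{ij}=\mu-|C_{ij}|$, with $C$ uniform in $\mathbb B(0,\omega)$ and $\omega<\mu$, then Theorem 4.1 holds with (4.4) multiplied by $4^{nr}$.*

*Proof.* Take $F=f+\mu\|\cdot\|_1$ with $\mu>\max w_{ij}$. For $S\in\{\pm1\}^{n\times r}$, let $C^S_{ij}=S_{ij}(\mu-w_{ij})$. On the orthant where $S_{ij}X_{ij}\ge0$ for all $i,j$, we have
$$f(X)+h_w(X)=F_{C^S}(X),\qquad\partial h_w(X)\subseteq\mu\,\partial\|X\|_1-C^S.$$
On this orthant, the residual of $f+h_w$ is therefore at least $\operatorname{res}_{C^S}$.

For almost every $w$, all the matrices $C^S$ satisfy Theorem 4.3. If $X$ is close to a stationary point $X^*$, every closed orthant containing $X$ contains $X^*$. Hence (2.4) passes to $f+h_w$, and Theorem 4.2 applies.

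For the second assertion, use Lemma 4.2 with $2^{-nr}\beta$ in place of $\beta$. By symmetry of the ball, its conclusion holds for all $C^S$ with probability at least $1-\beta$. The almost stationary values of $f+h_w$ lie in $\bigcup_S\mathcal V_{C^S}(\delta)$. The proof of Theorem 4.1 now applies with $4^{nr}A$ intervals. ∎

### 5.2 Unsupervised Feature Selection

The UFS problem belongs to setting (P2), where a change of $C$ is a change of $H$. Theorem 4.3 gives the following.

**Corollary 5.2.** *Fix $r$ and $\mu>0$. For almost every symmetric $H$, every run on $\operatorname{tr}(X^THX)+\mu\|X\|_{2,1}$ converges R-linearly. This includes sparse PCA and CM with $r=1$.*

### 5.3 Sparse PCA and CM with Equal Weights

Now let $F(X)=\operatorname{tr}(X^THX)+\mu\|X\|_1$. Changing $H$ does not affect how $F$ varies under $X\mapsto XQ$, so these directions need a separate argument. Call $X$ *rotation-sharp* if the directional derivative of $\|\cdot\|_1$ at $X$ along $X\Omega$ is positive for every skew-symmetric $\Omega\ne0$.

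**Theorem 5.1.** *Fix $\mu>0$. For almost every symmetric $H$, every run that accumulates at a rotation-sharp local minimizer converges R-linearly. If $r\le3$, every local minimizer is rotation-sharp.*

*Proof.* *Part (1): linear convergence.* For a closed ball $\mathcal K$ of $\mathcal M$, define
$$g(C)=\max_{X\in\mathcal K}\{\langle C,XX^T\rangle-\mu\|X\|_1\}.$$
For almost every $H$, (T4) holds at $C=-H$ for every ball in a countable base. A local minimizer $X^*$ minimizes $F$ over one such ball containing it in its interior. Since $g$ is Lipschitz, there is $c>0$ with
$$g(C+E)\le g(C)+\langle E,X^*X^{*T}\rangle+\|E\|^2/(4c)\quad\text{for all symmetric }E.$$
Taking $E=2c(XX^T-X^*X^{*T})$ gives
$$F(X)-F(X^*)\ge c\|XX^T-X^*X^{*T}\|^2,\qquad X\in\mathcal K.$$

For $X$ near $X^*$, choose an orthogonal $Q$ minimizing $a=\|X-X^*Q\|$, and put $b=\|Q-I\|$. Then $b\le2\|X-X^*\|$ and $\|X-X^*\|\le a+b$. By (4.3), rotation-sharpness and Lipschitz continuity, there are $c',c''>0$ with
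$$F(X)-F(X^*)\ge\max\{ca^2,\ c'b-c''a\}.$$
Use the first bound if $c'b\le2c''a$, and the second otherwise. In both cases we obtain quadratic growth at $X^*$. Proposition 4.1(2) and Theorem 4.2 now apply.

*Part (2): rotation-sharpness.* Let $r\in\{2,3\}$; the case $r=1$ is vacuous. Suppose that $X$ is a local minimizer and that the directional derivative along some $X\Omega\ne0$ is zero. Put
$$\mathcal Z=\{Z\in\partial\|X\|_1:\langle Z,X\Omega\rangle=0\}.$$
Since the norm is polyhedral, for skew-symmetric $\Theta$ and $t\downarrow0$,
$$\|Xe^{t\Omega+t^2\Theta}\|_1=\|X\|_1+t^2\max_{Z\in\mathcal Z}\langle X^TZ,\Theta+\tfrac12\Omega^2\rangle+O(t^3).$$
The maximum is nonnegative for every $\Theta$. By the minimax theorem, there is $Z\in\mathcal Z$ for which $S=X^TZ$ is symmetric and $\langle S,\Omega^2\rangle\ge0$.

If $r=2$, then $\Omega^2$ is a negative multiple of $I$, contradicting $\operatorname{tr}S=\|X\|_1>0$.

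If $r=3$, then $\Omega^2$ is a negative multiple of $I-uu^T$ for a unit vector $u$. In terms of columns, $|S_{jk}|=|\langle x_j,z_k\rangle|\le\|x_j\|_1=S_{jj}$. Hence
$$\operatorname{tr}S\le u^TSu\le\sum_{j,k}|S_{jk}|\frac{u_j^2+u_k^2}2=\sum_ku_k^2\sum_j|S_{jk}|\le\operatorname{tr}S.$$
Equality forces all $|u_j|$ to coincide and $|S_{jk}|=S_{jj}$ for all $j,k$. Thus $z_k=\pm\operatorname{sign}x_j$ on the support of $x_j$, with a single choice of sign. Since $x_j\perp x_k$ for $j\ne k$, the columns have disjoint supports. Then $X\Omega$ vanishes on the support of $X$, and the directional derivative equals $\|X\Omega\|_1>0$. This is a contradiction. ∎

For large $r$, perturbing $H$ alone does not give the KL inequality at all stationary points.

**Proposition 5.1.** *There is $r_0$ such that, for $n\ge r\ge r_0$ and every symmetric $H$ with $\|H\|_2\le\mu/2$, inequality (2.4) fails at some stationary point.*

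*Proof.* *Part (1): a weighted example.* With $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$, let
$$Q(\theta)=\begin{pmatrix}c_1&-s_1&0&0\\s_1c_2&c_1c_2&-s_2&0\\s_1s_2c_3&c_1s_2c_3&c_2c_3&-s_3\\s_1s_2s_3&c_1s_2s_3&c_2s_3&c_3\end{pmatrix},\qquad u=\begin{pmatrix}5&1&*&*\\1&9&4&*\\1&1&9&1\\13&1&1&5\end{pmatrix}.$$
Put $\theta^*=\frac\pi4\mathbf 1$ and $w_{ij}=u_{ij}/|Q(\theta^*)_{ij}|$ at the nonzero positions. At $\theta^*$, the function $h_w(Q(\theta))$ has zero gradient and Hessian
$$\begin{pmatrix}-32&20&12\\20&-40&20\\12&20&-32\end{pmatrix}.$$
This matrix annihilates $\mathbf 1$. Along $Q_t=Q(\theta^*-t\mathbf 1)$ the gradient is therefore $O(t^2)$, while direct expansion gives $h_w(Q_t)=52+10t^3+O(t^4)$.

The constraints $Q_{13}=Q_{14}=Q_{24}=0$ have independent differentials on the orthogonal group at $Q_0$. Their least-squares multipliers are thus locally bounded. If the three remaining weights are large enough, the residual of $h_w$ at $Q_t$ is $O(t^2)$. So (2.4) fails at $Q_0$.

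*Part (2): removing the weights.* Call $w$ *realizable* if there are orthogonal $N\times N$ matrices $P_i,R_j$ such that every nonzero entry of $P_iR_j^T$ has modulus $1/w_{ij}$. Kronecker products show that entrywise products of realizable matrices are realizable.

As in [18], define $A_1=(1)$ and $A_{k+1}=\begin{pmatrix}A_k&I\\I&-A_k\end{pmatrix}$, so that $A_k^2=kI$. For $a,b\in\{0,1\}^4$, take $P_i=(A_k/\sqrt k)^{a_i}$ and $R_j=(A_k/\sqrt k)^{b_j}$. This realizes the weight $\sqrt k$ where $a_i\ne b_j$, and $1$ elsewhere.

The product over $a\in\{\mathbf 1,e_i\}$ and $b\in\{0,\mathbf 1-e_j\}$ has weight $k^2$ at $(i,j)$ and $k$ elsewhere. Hence every positive integer matrix is realizable up to a common factor. The choice $k=2$, $a=(1,0,1,1)$, $b=(0,0,1,0)$ supplies the factors $\sqrt2$ in Part (1). After scaling, we may therefore assume that $w$ is realizable.

Let $\iota(Q)$ be the block matrix $(Q_{ij}P_iR_j^T)_{i,j}$. It is orthogonal when $Q$ is, and $\|\iota(Q)\|_1=Nh_w(Q)$. The map $\iota$ sends $\partial h_w(Q)$ into $\partial\|\iota(Q)\|_1$ and commutes with tangent projections.

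Put $r_0=4N$, and let $X_t$ be $\operatorname{diag}(\iota(Q_t),I_{r-r_0})$ with $n-r$ zero rows appended. Then $f(X_t)$ is constant. The Riemannian gradient of $f$ is supported on the zero rows, with entries of modulus at most $2\|H\|_2\le\mu$. A subgradient of $\mu\|\cdot\|_1$ cancels it. Therefore
$$\operatorname{res}(X_t)=O(t^2),\qquad F(X_t)-F(X_0)=ct^3+O(t^4)$$
with $c>0$. ∎

## 6 Conclusion and Future Work

Under the Lipschitz assumptions alone, ManPQN converges linearly from every initial point for almost every linear perturbation. Its smoothed iteration complexity is logarithmic in the accuracy. These guarantees concern the perturbed problem, and they do not change the worst-case bound for a fixed instance.

Two questions remain open. The first is whether Theorem 5.1 holds at all local minimizers when $r\ge4$; we have not shown that the point in Proposition 5.1 can be made a minimizer. The second is which problem classes admit a polynomial constant in (4.4) when the initial point is chosen independently of the perturbation.
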